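\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,microtype,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\makeatletter
\renewcommand{\paragraph}{%
  \@startsection{paragraph}{4}%
  {\z@}{1ex \@plus 0.5ex \@minus .2ex}{-1em}%
  {\normalfont\normalsize\itshape}%
}
\makeatother

\begin{document}

\title{A short proof of kernel recovery for\\ point processes with event time uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When event times are known only up to a cell of a time grid, a self-exciting point process can be modeled as a Bernoulli process driven by a matrix-valued influence kernel. Cheng, Gong and Xie showed that a stochastic variational inequality (VI) scheme recovers this kernel from $k$ trajectories with mean squared error $O(1/k)$. Their proof uses four lemmas, a bound on the diameter of the parameter set, and an induction. We give a self-contained proof of under a page. It rests on a single inequality for one step of the scheme, obtained by reading the VI field entry by entry. The assumptions and step sizes are unchanged, and the resulting bound is smaller by a factor of at least $16$. A separate argument shows that no estimator attains a smaller absolute constant.
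\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes1971,reinhart2018} describe event data in which each occurrence changes the rate of later ones through an influence kernel. In hospital records and crime reports, the time of an event is often available only as a window, such as the hour in which it fell. Cheng, Gong and Xie \cite{cheng2024} built a point process model for such data. If the windows are the cells of a regular grid, their model becomes a Generalized Linear Model (GLM) for a binary sequence, and they estimate its kernel by the stochastic variational inequality (VI) scheme of Juditsky and Nemirovski \cite{juditsky2019}. Their main theorem \cite[Theorem 4.5]{cheng2024} states that the $k$-th iterate $z_k$ and the true kernel $z^*$ satisfy
\begin{equation}\label{eq:original}
\E\|z_k-z^*\|^2\le \frac{4C^2}{\kappa^2}\,\frac{1}{k+1},\qquad k=0,1,\ldots,
\end{equation}
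with explicit constants $C$ and $\kappa$ that we recall in \eqref{eq:constants}.

The proof in \cite{cheng2024} follows the general theory of monotone VIs. It shows in turn that every binary trajectory has positive probability, that a Gram matrix is positive definite, that the mean VI field is strongly monotone, and that both an auxiliary mean field and the sampled field are bounded. It then estimates the diameter of the parameter set in order to start an induction on $k$.

The purpose of this paper is to prove \eqref{eq:original} directly. Each entry of the sampled VI field is one past observation times one residual. If all event probabilities are at most $q$, then the residual has conditional second moment at most $q$, whether or not it is computed at the true kernel. Each entry therefore has second moment at most $q^2$. Together with an observation from \cite{cheng2024} about histories that contain a single event, this bounds the error after one step of any size. The whole theorem, including the case $k=0$, follows from that bound.

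The paper makes two contributions:
\begin{itemize}
\item Proof: We derive \eqref{eq:original} from one lemma and a telescoping sum. The tools are conditioning, the mean value theorem, and the fact that projection onto a convex set does not increase distances. No result of \cite{cheng2024} or of stochastic approximation theory is assumed.
\item Constant: The same proof replaces the factor $4$ in \eqref{eq:original} by $1/4$. We show separately that $1/4$ is best possible.
\end{itemize}

\paragraph{Notations.} We write $[N]=\{1,\ldots,N\}$ and $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ is the Euclidean norm. For a sequence $y=(y_t)$, the symbol $\E_t$ denotes conditional expectation given $\{y_i,\ i<t\}$.

\subsection{Related works}

\paragraph{VI estimation of GLMs.}
Juditsky and Nemirovski \cite{juditsky2019} proved an $O(1/k)$ bound for general GLMs, taking strong monotonicity and a moment bound as hypotheses. The diameter estimate and the induction in \cite{cheng2024} come from that work. Juditsky et al.\ \cite{juditsky2020} applied VI estimation to spatio-temporal Bernoulli processes. More recently, Zhu et al.\ \cite{zhu2025} obtained the $O(1/k)$ rate under a strong Minty condition, which compares each parameter only with the true one, as we also do. These general rates assume the modulus that must be established to obtain \eqref{eq:original}. We know of no earlier proof of \eqref{eq:original} other than that of \cite{cheng2024}.

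\paragraph{Stochastic approximation.}
Expanding the squared error after one step is the classical way to analyze projected stochastic schemes; see, e.g., \cite{nemirovski2009}. The weights $k(k+1)$ that make our recursion telescope are those of Lacoste-Julien et al.\ \cite{lacoste2012}. Rakhlin et al.\ \cite{rakhlin2012} bound the initial error by the second moment of the stochastic gradient, in a separate lemma. Our case $k=0$ is a version of their bound, read off from the one-step inequality. These devices shorten only the last stage of the proof in \cite{cheng2024}, and do not supply the estimates on the point process that occupy its four lemmas.

\paragraph{Identifying a kernel from its histories.}
Any recovery guarantee must show that different kernels give different intensities. For stationary Bernoulli autoregressions, Pandit et al.\ \cite{pandit2019} do so through the power spectrum. We keep only the histories with exactly one event. We take this idea from the proof of \cite[Lemma 4.3]{cheng2024}, and give the short argument in full. Single-event configurations play a similar role in the continuous-time analysis of Donnet et al.\ \cite{donnet2020}.

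\section{Background}\label{sec:background}

This section recalls the model and the algorithm of \cite{cheng2024}, written in coordinates.

\subsection{Bernoulli process with unit-time uncertainty}

Fix a grid size $h>0$ and integers $N,N'\ge1$. The time horizon is $T=Nh$ and the memory length is $\tau_{\rm max}=N'h$. A trajectory is a random binary sequence $y=(y_t)_{-N'<t\le N}$, where $y_t=1$ records an event in the $t$-th cell. Its law is given by
\begin{equation}\label{eq:model}
\E_t\,y_t=\phi(h\Lambda_t^*),\qquad \phi(x):=1-e^{-x},\qquad -N'<t\le N,
\end{equation}
where the true intensity $\Lambda^*_t$ is a function of $\{y_i,\ i<t\}$.

Let $W_t:=\{t-N',\ldots,t-1\}$ be the memory window of $t\in[N]$. A {\it kernel} is an array $z=(z_{i,t})\in\R^{NN'}$, indexed by $t\in[N]$ and $i\in W_t$. With a known baseline $\mu$, it defines the intensities
\[
\Lambda_t(z):=\mu+\sum_{i\in W_t}y_i z_{i,t},\qquad t\in[N].
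\]
The true kernel $z^*$ satisfies $\Lambda_t^*=\Lambda_t(z^*)$ for $t\in[N]$. The following is Assumption 4 of \cite{cheng2024}.

\begin{assumption}[Bounded intensities]\label{assump:bounded}
For some constants $0<b\le B$ and some compact convex set $\Theta_K\subset\R^{NN'}$ containing $z^*$:

(i) $\Lambda_t^*\in[b,B]$ a.s., for each $-N'<t\le N$;

(ii) $\Lambda_t(z)\in[b,B]$ a.s., for each $t\in[N]$ and $z\in\Theta_K$.
\end{assumption}

\subsection{Stochastic VI scheme}

The VI field of a trajectory $y$ is the array $\hat G(z)\in\R^{NN'}$ with entries
\begin{equation}\label{eq:field}
\hat G(z)_{i,t}:=y_i\,r_t(z),\qquad r_t(z):=\phi(h\Lambda_t(z))-y_t .
\end{equation}
In \cite{cheng2024} it is written as $\sum_t r_t(z)\eta_t$, where $\eta_t=\partial_z\Lambda_t(z)$. Given trajectories $y^{(1)},y^{(2)},\ldots$ with fields $\hat G^{(1)},\hat G^{(2)},\ldots$ and a starting point $z_0\in\Theta_K$, the scheme computes
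\begin{equation}\label{eq:scheme}
z_k={\rm Proj}_{\Theta_K}\big[z_{k-1}-\gamma_k\hat G^{(k)}(z_{k-1})\big],\qquad \gamma_k=\frac1{\kappa(k+1)},\qquad k\ge1,
\end{equation}
where ${\rm Proj}_{\Theta_K}$ is the Euclidean projection. The constants in \eqref{eq:original} and \eqref{eq:scheme} are
\begin{equation}\label{eq:constants}
\kappa:=e^{-hb}\,b\,h^2e^{-B\tau_{\rm max}},\qquad C:=B(T+\tau_{\rm max})\wedge(N+N').
\end{equation}

\section{Recovery of influence kernel}\label{sec:recovery}

We state the one-step bound and the recovery guarantee, and then consider the size of the constant. Appendix \ref{app:proofs} contains the proofs.

\subsection{One-step bound and recovery guarantee}\label{subsec:guarantee}

Define
\[
q:=\phi(hB),\qquad \sigma^2:=NN'q^2 .
\]
Thus $q$ bounds the conditional probability of an event in any cell, and $\sigma^2$ counts $q^2$ once for each entry of the kernel.

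\begin{lemma}[One step of any size]\label{lemma:one-step}
Under Assumption \ref{assump:bounded}, for every fixed $z\in\Theta_K$ and every $\gamma\ge0$,
\begin{equation}\label{eq:one-step}
\E\|z-\gamma\hat G(z)-z^*\|^2\le(1-2\kappa\gamma)\|z-z^*\|^2+\gamma^2\sigma^2 .
\end{equation}
\end{lemma}

The factor $1-2\kappa\gamma$ is allowed to be negative. Taking $\gamma=1/\kappa$ bounds the initial error, and taking $\gamma=\gamma_1,\gamma_2,\ldots$ bounds the later ones.

\begin{theorem}[Kernel recovery]\label{thm:recovery}
Let Assumption \ref{assump:bounded} hold, and let the trajectories $y^{(k)}$ be i.i.d.\ with law \eqref{eq:model}. For any $z_0\in\Theta_K$, the iterates \eqref{eq:scheme} satisfy
\[
\E\|z_k-z^*\|^2\le\frac{\sigma^2}{\kappa^2}\,\frac1{k+1}\le\frac{C^2}{4\kappa^2}\,\frac1{k+1},\qquad k=0,1,\ldots.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{remark}[Comparison with the original proof]
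Our proof shares with \cite{cheng2024} the expansion of the squared error, the lower bound on $\phi'$, and the single-event histories. The other parts of that proof are removed or replaced as follows.
\begin{itemize}
\item The moment bounds of \cite[Lemma B.1]{cheng2024} split the residual into two parts and estimate a double sum for each. They are replaced by the scalar inequality \eqref{eq:residual}.
\item The auxiliary field $G_1$ and the diameter of $\Theta_K$ do not appear. The case $k=0$ only uses that the left side of \eqref{eq:one-step} is nonnegative.
\item Monotonicity between two arbitrary kernels \cite[Lemma 4.4]{cheng2024} was needed for the diameter. Here $z$ is compared only with $z^*$, one time index at a time, so we introduce neither the mean field nor the Gram matrix.
\item The full-support lemma \cite[Lemma 4.2]{cheng2024}, proved by induction on $t$, is not needed. Almost sure bounds suffice inside expectations.
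\item The induction on $k$ becomes a telescoping sum, as in \cite{lacoste2012}.
\end{itemize}
\end{remark}

\subsection{Optimality of the constant}\label{subsec:optimal}

The factor $1/4$ cannot be lowered, even by changing the algorithm. This fact is not used in the proof of Theorem \ref{thm:recovery}.

\begin{proposition}[The factor $1/4$ is sharp]\label{prop:sharp}
For each $c<1/4$, there is a model with $N=N'=1$ in which Assumption \ref{assump:bounded} holds for every $z^*\in\Theta_K$, and in which all estimators $\hat z_k$ based on $k$ i.i.d.\ trajectories satisfy
\[
\liminf_{k\to\infty}\ (k+1)\sup_{z^*\in\Theta_K}\E\|\hat z_k-z^*\|^2>c\,\frac{C^2}{\kappa^2}.
\]
\end{proposition}

\section{Discussion}

Two questions remain outside this paper. First, Proposition \ref{prop:sharp} concerns only the absolute constant, and its example has short memory. The factor $e^{-B\tau_{\rm max}}$ in $\kappa$ arises from discarding all histories with several events, and using those histories may give a better modulus when $B\tau_{\rm max}$ is large. Second, like the theorem of \cite{cheng2024}, our result treats the time-only model. On a network the entries of the VI field still have the product form \eqref{eq:field}, but the link function is vector-valued, so the scalar bound on $\phi'$ would need a substitute.

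\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs in Section \ref{sec:recovery}}\label{app:proofs}

\subsection{Proofs in Section \ref{subsec:guarantee}}

\begin{proof}[Proof of Lemma \ref{lemma:one-step}]
Put $v=z-z^*$, $r_t=r_t(z)$, and $D_t=\sum_{i\in W_t}y_iv_{i,t}=\Lambda_t(z)-\Lambda_t^*$. By \eqref{eq:field} and $y_i^2=y_i$,
\begin{equation}\label{eq:expand}
\|v-\gamma\hat G(z)\|^2=\|v\|^2-2\gamma\sum_{t=1}^N r_tD_t+\gamma^2\sum_{t=1}^N\sum_{i\in W_t}y_ir_t^2 .
\end{equation}
Fix $t$. The probabilities $a=\phi(h\Lambda_t(z))$ and $p=\phi(h\Lambda^*_t)$ are determined by $\{y_i,\ i<t\}$ and lie in $[0,q]$ a.s. Since $r_t=a-y_t$,
\begin{equation}\label{eq:residual}
\E_t\,r_t^2=p(1-a)^2+(1-p)a^2\le q(1-a)+qa=q .
\end{equation}
Hence $\E[y_ir_t^2]\le q\,\E y_i\le q^2$ for $i\in W_t$, and the double sum in \eqref{eq:expand} has mean at most $\sigma^2$.

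Next, $\phi'\ge e^{-hB}$ on $[0,hB]$, so $\E_t[r_tD_t]=(a-p)D_t\ge he^{-hB}D_t^2$. For $i\in W_t$, let $A_i$ be the event that $y_i=1$ and $y_j=0$ for all other $j\in W_t$. These events are disjoint, and $D_t=v_{i,t}$ on $A_i$. Given its past, each $y_j$ equals $1$ with probability at least $\phi(hb)\ge hb\,e^{-hb}$, and equals $0$ with probability at least $e^{-hB}$. Successive conditioning gives $\Pr[A_i]\ge hb\,e^{-hb}e^{-hB(N'-1)}$, and so
\[
\E[r_tD_t]\ge he^{-hB}\sum_{i\in W_t}\Pr[A_i]\,v_{i,t}^2\ge\kappa\sum_{i\in W_t}v_{i,t}^2 .
\]
Taking expectations in \eqref{eq:expand} now yields \eqref{eq:one-step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Let $d_k=\E\|z_k-z^*\|^2$ and $S=\sigma^2/\kappa^2$. With $z=z_0$ and $\gamma=1/\kappa$, Lemma \ref{lemma:one-step} gives $0\le -d_0+S$, which is the case $k=0$.

For $k\ge1$, the projection in \eqref{eq:scheme} does not increase the distance to $z^*\in\Theta_K$, and $y^{(k)}$ is independent of $z_{k-1}\in\Theta_K$. The lemma, applied conditionally on $z_{k-1}$ with $\gamma=\gamma_k$, gives
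\[
d_k\le\frac{k-1}{k+1}\,d_{k-1}+\frac{S}{(k+1)^2},
\qquad\text{hence}\qquad
k(k+1)\,d_k\le(k-1)k\,d_{k-1}+S .
\]
Summing from $1$ to $k$ yields $k(k+1)d_k\le kS$, that is, $d_k\le S/(k+1)$. Finally, $q\le(hB)\wedge1$ and $\sqrt{NN'}\le(N+N')/2$ imply $\sigma\le C/2$.
\end{proof}

\subsection{Proofs in Section \ref{subsec:optimal}}

We use the van Trees inequality \cite{gill1995} in the following form. Let $P_z$, for $z$ in a compact interval, be distributions on a finite set, with mass functions that are positive and continuously differentiable in $z$. Let $I(z)$ be their Fisher information. Let $w$ be a continuously differentiable probability density on the interval that vanishes at both endpoints, with $J:=\int (w')^2/w<\infty$. Then every estimator $\hat z_k$ based on $k$ i.i.d.\ samples from $P_z$ satisfies
\begin{equation}\label{eq:van-trees}
\int\E_{P_z}(\hat z_k-z)^2\,w(z)\,dz\ge\Big(k\int I(z)w(z)\,dz+J\Big)^{-1}.
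\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For $h\in(0,1)$, take
\[
N=N'=1,\qquad \Lambda_0^*=\mu=1,\qquad b=1-h,\qquad B=1+h,\qquad \Theta_K=[-h,h].
\]
Then $\Lambda_1(z)=1+y_0z$, so Assumption \ref{assump:bounded} holds for every $z^*\in\Theta_K$. The kernel affects only the law of $y_1$ given $y_0=1$, which is Bernoulli with mean $\phi(h(1+z))$. Therefore
\[
I(z)=\phi(h)\,\frac{h^2}{e^{h(1+z)}-1}\le h\cdot\frac{h^2}{hb}=\frac{h^2}{b}.
\]
Apply \eqref{eq:van-trees} with $w(z)=h^{-1}\cos^2(\pi z/(2h))$, for which $J=\pi^2/h^2$. The lower limit in the proposition is then at least $b/h^2$. In this model $C\le2hB$ and $\kappa=bh^2e^{-2h}$, so
\[
\frac b{h^2}\ge\frac{b^3e^{-4h}}{4B^2}\cdot\frac{C^2}{\kappa^2}.
\]
The first factor on the right tends to $1/4$ as $h\to0$, and so exceeds $c$ for small enough $h$.
\end{proof}

\end{document}
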